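\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{Monotonicity properties of the sharp constants in generalized Stam inequalities, with an application to minimal submanifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized Stam inequality states that, in $\R^n$, a product of the $(\beta,q)$-Fisher information and the $q$-entropy power is smallest for the generalized $q$-Gaussians. We compare these inequalities with one another, with no loss in the constants, on an arbitrary weighted Riemannian manifold. The parameters satisfy $n\ge2$, $\beta>1$, $q>1-1/\beta$ and $q\ge 1-1/n$. We show that the best constant, divided by its Euclidean value, is nondecreasing in $\beta$ on this whole range, and nonincreasing in $q$ for $q\ge n/(n+1)$. No curvature bound or isoperimetric inequality is assumed. We then prove that, for $\beta\ge2$, the generalized Stam inequality holds with its Euclidean constant on every connected minimal $n$-submanifold of $\R^{n+m}$, for all $q$ in the above range if $m\le6$, and for $q\le1+2/(m-6)$ if $m>6$. In every codimension, this includes indices for which the $q$-Gaussians have compact support.
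\end{abstract}

\noindent\textit{Keywords:} generalized Fisher information, R\'enyi entropy, generalized $q$-Gaussians, Gagliardo--Nirenberg inequalities, minimal submanifolds.

\section{Introduction and preliminary definitions}

Stam's inequality \cite{Stam} says that a density cannot have both a small entropy and a small Fisher information. Its extension to R\'enyi entropies is due to Lutwak, Yang and Zhang in dimension one \cite{LYZ}, and to Lutwak, Lv, Yang and Zhang \cite{LLYZ} and Bercher \cite{B12} in higher dimensions. In \cite{B13}, Bercher gave it a second form and showed that it bounds the growth of the entropy power along a doubly nonlinear diffusion. There is one such inequality for each exponent $\beta$ and each entropic index $q$. Our purpose is to show that they imply one another in a definite order, with their sharp constants, for a reason that does not involve the geometry of $\R^n$. We start with the definitions.

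\subsection*{Generalized entropies and Fisher information}

Let $\Sigma$ be a smooth Riemannian manifold without boundary, not necessarily complete, and let $\mu$ be a measure on $\Sigma$ with a positive continuous density. We fix an integer $n\ge2$. In the applications it is the dimension of $\Sigma$, but Section~\ref{sec:comp} does not require this. A pair $(\beta,q)$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
\beta>1,\qquad q\ge1-\frac1n,\qquad \kappa:=q-1+\frac1\beta>0 .
\end{equation}
The last condition allows compactly supported densities to have finite information. We write $\alpha=\beta/(\beta-1)$.

\begin{defn}
For an admissible pair, $\mathcal P_{\beta,q}$ is the set of bounded, compactly supported probability densities $f$ on $(\Sigma,\mu)$ such that $f^\kappa\in W^{1,\beta}$. The R\'enyi entropy and the entropy power are given by
\[
M_q[f]=\int f^q\dd\mu,\qquad H_q[f]=\frac{\log M_q[f]}{1-q},\qquad N_q[f]=\exp\Big(\frac2nH_q[f]\Big),
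\]
where $H_1$ is the Shannon entropy. The two $(\beta,q)$-Fisher informations of \cite{B13} are
\[
\phi_{\beta,q}[f]=\kappa^{-\beta}\int|\nabla f^\kappa|^\beta\dd\mu,\qquad
I_{\beta,q}[f]=\Big(\frac q{M_q[f]}\Big)^\beta\phi_{\beta,q}[f].
\]
\end{defn}

\subsection*{Generalized $q$-Gaussians and Stam constants}

Let $G_{\beta,q}$ be the probability density on $\R^n$ proportional to $(1-(q-1)|x|^\alpha)_+^{1/(q-1)}$, or to $\exp(-|x|^\alpha)$ if $q=1$. Its information measures are always computed in $\R^n$.

\begin{defn}
The \emph{Stam ratio} of $f$ and the \emph{Stam constant} of $(\Sigma,\mu)$ are
\[
\Theta_{\beta,q}[f]=\left(\frac{I_{\beta,q}[f]^{1/\beta}\,N_q[f]^{1/2}}{I_{\beta,q}[G_{\beta,q}]^{1/\beta}\,N_q[G_{\beta,q}]^{1/2}}\right)^{n},
\qquad
\theta(\beta,q)=\inf_{f\in\mathcal P_{\beta,q}}\Theta_{\beta,q}[f].
\]
\end{defn}

With $\lambda=n(q-1)+1$ we have $I_{\beta,q}^{1/\beta}N_q^{1/2}=q\,\phi_{\beta,q}^{1/\beta}N_q^{\lambda/2}$, so both forms of the inequality in \cite[Proposition 1]{B13} say that
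\begin{equation}\label{eq:stam}
\Theta_{\beta,q}[f]\ge1\quad\text{in }\R^n
\end{equation}
whenever the information measures are finite. For admissible pairs these are the sharp Gagliardo--Nirenberg and logarithmic Sobolev inequalities of Del Pino and Dolbeault \cite{DD02,DD03}, and the endpoint $q=1-1/n$ is the sharp Sobolev inequality; see also \cite{CNV}. Replacing $f^\kappa$ by $(f^\kappa-t)_+$ and letting $t\to0$ extends the bound $\Theta_{\beta,q}[f]\ge\theta(\beta,q)$ to bounded densities with compact superlevel sets and finite information measures. In particular $\theta\equiv1$ in $\R^n$.

\subsection*{Known comparisons}

On a general space, Bakry, Coulhon, Ledoux and Saloff-Coste \cite{BCLS} showed by truncation that inequalities of this type with the same $\beta$ are equivalent, and that they imply those with a larger $\beta$. Their argument does not preserve the constants. Sharp constants are usually derived from a sharp isoperimetric inequality by rearrangement, as in \cite{BK23,NV}, or from a sharp Sobolev inequality on a product space of higher dimension, as in \cite[Theorem 6.10.4]{BGL} and \cite{XZ}. Both methods use more than a single Stam inequality on $\Sigma$ itself. The closest model for a comparison without loss is the rearrangement of Kohler-Jobin \cite{KJ,Bra}, which deduces Faber--Krahn inequalities from the Saint-Venant inequality.

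\subsection*{Structure and contributions of the paper}

Section~\ref{sec:comp} contains the main result, Proposition~\ref{prop:main}. For admissible pairs and on every $(\Sigma,\mu)$, the Stam constant is (i) nondecreasing in $\beta$, and (ii) nonincreasing in $q$ for $q\ge n/(n+1)$. Behind (ii) is an inequality for a single density, Proposition~\ref{prop:q}, which already in $\R^n$ inserts an intermediate term in \eqref{eq:stam}. Section~\ref{sec:min} extends \eqref{eq:stam} to minimal submanifolds of codimension $m$, for $\beta\ge2$, and with $q\le1+2/(m-6)$ when $m>6$. The earlier work on submanifolds is discussed there. The Appendix gathers the facts about $q$-Gaussians that we use.

\section{Comparison of the generalized Stam constants}\label{sec:comp}

\begin{prop}\label{prop:main}
{\upshape[Monotonicity of the Stam constants]} Let $n\ge2$, and let $(\beta,q)$ be admissible. On every $(\Sigma,\mu)$ the following inequalities hold.
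\begin{itemize}
\item[(a)] If $1<\beta'\le\beta$, then $\theta(\beta',q)\le\theta(\beta,q)$.
\item[(b)] If $r\ge q$, and if either $q\ge n/(n+1)$ or $r\ge1/(2-q)$, then $\theta(\beta,r)\le\theta(\beta,q)$.
\end{itemize}
\end{prop}

The second alternative in (b) is needed only for $q<n/(n+1)$, and it then holds for all $r\ge(n+1)/(n+2)$. Hence one inequality with the Euclidean constant, at an admissible pair $(\beta_0,r)$ with $r\ge(n+1)/(n+2)$, gives the Euclidean constant at every admissible pair with $\beta\ge\beta_0$ and $q\le r$. For instance, the Euclidean $L^2$ logarithmic Sobolev inequality on $\Sigma$ implies the Euclidean $L^\beta$ one for every $\beta\ge2$.

The result also has a dynamical meaning. Consider a solution of $\partial_tf=\Delta_\beta f^p$, with $p=q-1+1/(\beta-1)$, which stays in $\mathcal P_{\beta,q}$ and satisfies the extended de Bruijn identity of \cite[Proposition 5]{B13}. With $\delta=\beta\lambda-n(q-1)$, that identity says that $N_q[f]^{\delta/2}$ grows at $\Theta_{\beta,q}[f]^{\beta/n}$ times the rate of the Barenblatt solution. Proposition~\ref{prop:main} bounds this factor below by $\theta(\beta_0,r)^{\beta/n}$ for all the diffusions in the range just described.

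We first rewrite the Stam ratio and localize the problem. We then prove (b), and finally (a).

\subsection{The Stam inequality has linear forms in terms of the pressure}

Let $q\ne1$, and put
\[
a=\frac1{q-1},\qquad \varepsilon=\operatorname{sign}(q-1),\qquad k=\frac n\alpha,\qquad K=a+1+k,\qquad D=n+a+1 .
\]
Note that $n-k=n/\beta=(\alpha-1)k$. If $q<1$, admissibility gives $a\le-n$ and $a<-\beta$. Since $1+k$ is a strict convex combination of $\beta$ and $n$, we then have $K<0$. Thus $a$, $a+1$ and $K$ always have the sign $\varepsilon$.

A \emph{pressure} of $f$ is a positive multiple $P$ of $f^{q-1}$. If $q>1$ it is bounded. If $q<1$ it is bounded below by a positive constant, and is infinite where $f=0$. In both cases $f^\kappa$ is proportional to $P^{1+a/\beta}$, which defines $\nabla P$ on $\{f>0\}$. Integrating over this set, we put
\[
w=\Big|\frac{\nabla P}\alpha\Big|^\beta,\qquad Z=\int P^a\dd\mu,\qquad M=\int P^{a+1}\dd\mu,\qquad E=\int P^aw\dd\mu .
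\]
The $q$-Gaussians have the pressures $\bar P_\sigma=(\sigma-\varepsilon|x|^\alpha)_+$, $\sigma>0$, for which $w=|x|^\alpha$. By the Appendix, their three integrals satisfy
\begin{equation}\label{eq:flat}
\bar M(\sigma)=\sigma^K\bar M(1),\qquad \bar Z(\sigma)=\frac{K\,\bar M(\sigma)}{(a+1)\sigma},\qquad \bar E(\sigma)=\frac{k\,\bar M(\sigma)}{|a+1|}.
\end{equation}
From $f=P^a/Z$ we get $I_{\beta,q}^{1/\beta}=\alpha|a+1|E^{1/\beta}Z^{1/\alpha}/M$ and $N_q^{n/2}=Z^{a+1}M^{-a}$. Therefore, for every $\sigma>0$,
\begin{equation}\label{eq:ratio}
\Theta_{\beta,q}[f]=x^{n-k}\,y^{K}\,z^{-(n+a)},\qquad
x=\frac E{\bar E(\sigma)},\quad y=\frac Z{\bar Z(\sigma)},\quad z=\frac M{\bar M(\sigma)} .
\end{equation}

Multiplying the norm of gradients by $c_1$ and the measure by $c_2$ multiplies all Stam ratios by $c_1^nc_2$, whatever $\beta$ and $q$. This does not affect comparisons between them. We may also multiply $P$ by a constant. So, for a given $f$ with $E>0$, we may assume that
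\begin{equation}\label{eq:norm}
(Z,M,E)=(\bar Z(1),\bar M(1),\bar E(1)),\qquad\text{and then}\quad\Theta_{\beta,q}[f]=1 .
\end{equation}

\begin{prop}\label{prop:lin}
{\upshape[Linear forms]} Suppose that $\Theta_{\beta,q}[f]\ge1$. For $\sigma>0$, let
\[
L_\sigma=(\alpha-1)|a+1|\,E+(a+1)\,\sigma Z .
\]
\begin{itemize}
\item[(i)] If $q>1$ or $n/(n+1)<q<1$, then $L_\sigma\ge D\,M^{1-1/D}\bar M(\sigma)^{1/D}$. The inequality is strict if $\Theta_{\beta,q}[f]>1$.
\item[(ii)] If $q>1$ and $M=\bar M(\sigma)$, or if $q<1$ and $Z=\bar Z(\sigma)$, then $L_\sigma-(n+a)M\ge\bar M(\sigma)$.
\end{itemize}
\end{prop}

\begin{proof}
By \eqref{eq:flat}, $L_\sigma/\bar M(\sigma)=(n-k)x+Ky$. Write $\Theta=\Theta_{\beta,q}[f]$. For $q>1$, the arithmetic-geometric mean inequality with weights $n-k$ and $K$ gives
\[
(n-k)x+Ky\ge D\,\Theta^{1/D}z^{1-1/D}.
\]
For $n/(n+1)<q<1$ we have $D<0$. The weights $n-k$ and $|D|$ add up to $|K|$, and
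\[
(n-k)x+|D|z^{1-1/D}\ge|K|\,\Theta^{1/|K|}y .
\]
This proves (i). In (ii), one of $y,z$ equals $1$, and the two other factors in \eqref{eq:ratio} have nonnegative exponents. Hence
\[
0\le\log\Theta\le(n-k)(x-1)+K(y-1)-(n+a)(z-1).
\]
This is the claim, because $(n-k)+K-(n+a)=1$.
\end{proof}

\subsection{The Stam ratio has a minimum among densities with a given plateau}

Let $C\subset\Sigma$ be compact, and let $B\subset C$ have positive measure. Put
\[
\K_\beta=\{v\in W^{1,\beta}(\Sigma):\ 0\le v\le1,\ \ v=1\text{ a.e. on }B,\ \ v=0\text{ a.e. outside }C\}.
\]
Let $\theta_{B,C}(\beta,q)$ be the infimum of $\Theta_{\beta,q}[f]$ over the densities $f\propto v^{1/\kappa}$ with $v\in\K_\beta$. We shall use the following invariance: if $\Phi$ is Lipschitz and nondecreasing on $[0,1]$, with $\Phi(0)=0<\Phi(1)$, then
\begin{equation}\label{eq:inv}
v\in\K_\beta\quad\Longrightarrow\quad\Phi(v)/\Phi(1)\in\K_\beta .
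\end{equation}

\begin{prop}\label{prop:loc}
{\upshape[Localization]} We have $\theta=\inf_{B,C}\theta_{B,C}$. If $\K_\beta$ is not empty, then $\theta_{B,C}(\beta,q)$ is attained, and it is continuous in $q$ on the admissible interval, including at $q=1$.
\end{prop}

\begin{proof}
Given $f\in\mathcal P_{\beta,q}$, let $v=f^\kappa/\|f^\kappa\|_\infty$. For $0<t<1$ the function $\min(v/t,1)$ lies in some class $\K_\beta$, and the corresponding Stam ratio tends to that of $f$ as $t\to1$. This gives the first assertion.

For $v\in\K_\beta$ let $\psi(p)=\log\int v^p\dd\mu$. For $f\propto v^{1/\kappa}$ the definitions give
\begin{gather*}
\Theta_{\beta,q}[f]=c(\beta,q)\,\|\nabla v\|_\beta^n\,\exp\big(\lambda H_q[f]-n\kappa\,\psi(1/\kappa)\big),\\
H_q[f]=\psi(1/\kappa)-\frac1\kappa\int_0^1\psi'\Big(\frac{1+t(q-1)}\kappa\Big)\dd t ,
\end{gather*}
where $c(\beta,q)>0$ is continuous in $q$ by the Appendix. We have $\mu(B)\le\int v^p\dd\mu\le\mu(C)$, and $v^p|\log v|^j$ is bounded. So $\psi$, $\psi'$ and $\psi''$ are bounded on compact subsets of $(0,\infty)$, uniformly in $v$. The argument of the exponential is thus locally bounded and equicontinuous in $q$, uniformly on $\K_\beta$. The continuity of $\theta_{B,C}$ follows.

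A minimizing sequence is bounded in $W^{1,\beta}$. By Rellich's theorem a subsequence converges weakly and almost everywhere to an element of $\K_\beta$. The exponential factor converges by dominated convergence, and $\|\nabla v\|_\beta$ is weakly lower semicontinuous. So the limit is a minimizer.
\end{proof}

It is therefore enough to prove Proposition~\ref{prop:main} for $\theta_{B,C}$, with $\K_\beta$ not empty.

\subsection{A shift of the pressure raises the entropic index without raising the Stam ratio}

\begin{prop}\label{prop:q}
{\upshape[Refined Stam inequality]} Let $(\beta,q)$ be admissible and $f\in\mathcal P_{\beta,q}$. Assume one of the conditions
\[
1<q<r,\qquad\quad \frac n{n+1}\le q<r<1,\qquad\quad q<1\ \text{ and }\ r=\frac1{2-q}.
\]
Let $\ell_*=\|f\|_\infty^{q-1}$ if $q>1$, and $\ell_*=\infty$ if $q<1$. For $0<\ell<\ell_*$, let $g_\ell$ be the probability density proportional to $(f^{q-1}-\varepsilon\ell)_+^{1/(r-1)}$. Then $g_\ell\in\mathcal P_{\beta,r}$, and there is $\ell$ such that
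\[
\Theta_{\beta,q}[f]\ge\Theta_{\beta,r}[g_\ell].
\]
\end{prop}

The proof integrates in $\ell$ against a power, as Aizenman and Lieb do for Riesz means \cite{AL}. As in Kohler-Jobin's method, the role of the volume of a level set is played by an integral of the truncated function. The resulting inequality in one variable is proved by monotone transport, in the manner of \cite{CNV}.

\begin{proof}
In this proof $a=1/(r-1)$, and $K$, $D$, $\bar M$ refer to the index $r$. Put $b=1/(q-1)$ and $d=b-a>0$. Let $P$ be a pressure of $f$, with integrals $Z_b,M_b,E_b$. Up to a rescaling of $\ell$, the density $g_\ell$ has the pressure $Q_\ell=(P-\varepsilon\ell)_+$. We denote its integrals by $Z(\ell),M(\ell),E(\ell)$.

The derivative of $Q_\ell^{1+a/\beta}$ with respect to $P^{1+b/\beta}$ is a positive multiple of $Q_\ell^{a/\beta}P^{-b/\beta}$, which is bounded. So $g_\ell\in\mathcal P_{\beta,r}$, and the passage from $f$ to $g_\ell$ is of the type \eqref{eq:inv}.

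If $E_b=0$, all the ratios vanish. Otherwise we normalize $f$ as in \eqref{eq:norm} and suppose, for a contradiction, that $\Theta_{\beta,r}[g_\ell]>1$ for every $\ell$.

By homogeneity there is $c_0\in(0,\infty)$ such that, for $p>0$,
\[
\int_0^\infty\ell^{d-1}(p-\varepsilon\ell)_+^{a+1}\dd\ell=c_0\,p^{b+1}.
\]
This identity and its derivative in $p$ give
\begin{equation}\label{eq:mix}
\begin{gathered}
\int_0^{\ell_*}\ell^{d-1}M\dd\ell=c_0M_b,\\
\int_0^{\ell_*}\ell^{d-1}Z\dd\ell=c_0\frac{b+1}{a+1}Z_b,\qquad
\int_0^{\ell_*}\ell^{d-1}E\dd\ell=c_0\frac{b+1}{a+1}E_b .
\end{gathered}
\end{equation}
Moreover $M$ is of class $C^1$, $M'=-|a+1|Z<0$, and $M(\ell)\to0$ as $\ell\to\ell_*$.

\medskip\noindent\emph{The first two cases.} For the Euclidean pressure $\bar P_1$, the function $M$ becomes $M_0(t)=\bar M(1-\varepsilon t)$, defined on $(0,1)$ if $q>1$ and on $(0,\infty)$ if $q<1$. By \eqref{eq:norm} and \eqref{eq:mix}, the measures $-\ell^dM'(\ell)\dd\ell$ and $-t^dM_0'(t)\dd t$ both have mass $d\,c_0M_b$. Let $T$ be the increasing $C^1$ map that sends the first to the second, and put
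\[
\zeta=\frac T\ell,\qquad \xi=\Big(\frac{M_0(T)}M\Big)^{1/D},\qquad \eta=\xi^{-(n+a)}\zeta^{-d}.
\]
The transport equation is $(M_0(T))'=\zeta^{-d}M'$. It gives
\begin{equation}\label{eq:der}
D\,(M\xi)'=\big((n+a)\xi+\eta\big)M' .
\end{equation}
We also have
\begin{equation}\label{eq:amgm}
(n+a)\xi+\eta+d\,\zeta\ge n+b+1 .
\end{equation}
For $q>1$, this is the arithmetic-geometric mean inequality for $\xi,\eta,\zeta$ with weights $n+a,1,d$, the geometric mean being $1$. For $n/(n+1)\le q<1$ we have $n+b+1\le0$. Then \eqref{eq:amgm} is the same inequality for $\eta,\zeta,1$ with weights $1,d,-(n+b+1)$, the geometric mean being $\xi$.

We now apply Proposition~\ref{prop:lin}(i) to $g_\ell$, with $\sigma=1-\varepsilon T(\ell)$. It says that
\[
S(\ell):=(\alpha-1)|a+1|E+(a+1)Z+TM'-DM\xi>0 .
\]
Multiply by $\ell^{d-1}$, integrate over $(0,\Lambda)$, and integrate the last term by parts using \eqref{eq:der}. The functions $\xi,\eta,\zeta$ are bounded near $0$, and we obtain
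\begin{multline}\label{eq:ibp}
\int_0^\Lambda\ell^{d-1}\big[(\alpha-1)|a+1|E+(a+1)Z-S\big]\dd\ell\\
=\frac Dd\,\Lambda^d(M\xi)(\Lambda)+\frac1d\int_0^\Lambda\big[(n+a)\xi+\eta+d\,\zeta\big]\,\ell^d(-M')\dd\ell .
\end{multline}

The boundary term tends to $0$ as $\Lambda\to\ell_*$. For $q>1$ this is clear, since $\ell_*<\infty$ and $D>1$. For $q<1$ the support of $f$ has finite measure, so $M\asymp\ell^{a+1}$ and $-M'\asymp\ell^a$ at infinity. Equality of the tails of the two measures gives $T^{b+1+k}\asymp\ell^{b+1}$. Since $|b+1+k|\ge n-k$ and $d\le|D|$, it follows that
\[
\zeta\asymp\ell^{k/|b+1+k|}=O(\ell^{\beta-1}),\qquad \xi\asymp\zeta^{d/|D|}=O(\ell^{\beta-1}).
\]
Thus $\ell^dM\xi=O(\ell^{b+\beta})$, and $b+\beta<0$ by admissibility.

Letting $\Lambda\to\ell_*$ in \eqref{eq:ibp}, and using \eqref{eq:mix}, \eqref{eq:amgm} and $S>0$, we find
\[
(\alpha-1)|b+1|E_b+(b+1)Z_b>(n+b+1)M_b .
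\]
But the two sides are equal, by \eqref{eq:norm} and \eqref{eq:flat} for the index $q$. This is the contradiction.

\medskip\noindent\emph{The third case.} Here $d=1$, $D=n+b\le0$ and $|K|=-(b+k)>1$. Let $t=(n-k)/|K|\in(0,1]$. By \eqref{eq:ratio}, the assumption $\Theta_{\beta,r}[g_\ell]>1$ reads
\[
Z\,M^{-1/|K|}<c\,E^{t}M^{1-t},
\]
with a constant $c$ for which the $r$-Gaussians give equality. Integrate over $(0,\infty)$. Since $M'=-|a+1|Z$ and $M(0)=Z_b$, H\"older's inequality and \eqref{eq:mix} give
\[
Z_b^{1-1/|K|}<c'\,E_b^{t}M_b^{1-t}.
\]
For the pressure $\bar P_1$ every step is an equality, with the same constants, because $\bar E/\bar M$ is constant. This again contradicts \eqref{eq:norm}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}(b)]
By Proposition~\ref{prop:q} and \eqref{eq:inv}, the function $\theta_{B,C}(\beta,\cdot)$ is nonincreasing on $(1,\infty)$ and on the admissible part of $[n/(n+1),1)$. It is continuous at $1$, which settles the case $q\ge n/(n+1)$. If $q<n/(n+1)$, let $r_0=1/(2-q)$. We have $r_0\ge n/(n+1)$, because $q\ge1-1/n$. For $r\ge r_0$, the case just proved and the third case of Proposition~\ref{prop:q} give
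$\theta_{B,C}(\beta,r)\le\theta_{B,C}(\beta,r_0)\le\theta_{B,C}(\beta,q)$.
\end{proof}

\subsection{The lower moments of the score of a minimizer are at most those of the $q$-Gaussian}

To change $\beta$, we study the distribution of $|\nabla P|$ under a minimizer. This gives a comparison with a loss, but the loss will be of second order in the step.

\begin{prop}\label{prop:beta}
{\upshape[One step in $\beta$]} Let $(\beta,q)$ be admissible with $q\ne1$, let $\K_\beta$ be nonempty, and let $1<\beta'<\beta$. Then
\[
\theta_{B,C}(\beta',q)\le\Theta_{\beta',q}[G_{\beta,q}]\;\theta_{B,C}(\beta,q).
\]
\end{prop}

The device of testing an inequality on a one-parameter family modelled on the Euclidean extremals goes back to Bakry and Ledoux \cite{BL}. Here it is combined with the Euler--Lagrange equation.

\begin{proof}
Let $f\propto v^{1/\kappa}$ be a minimizer for $\theta_{B,C}(\beta,q)$, with pressure $P$. For the exponent $\beta'$, the same density corresponds to $v^{\kappa'/\kappa}$, where $\kappa'=q-1+1/\beta'>\kappa$. This function lies in $\K_\beta\subset\K_{\beta'}$, so $f$ is a competitor for $\theta_{B,C}(\beta',q)$. The case $E=0$ is therefore trivial, and we assume \eqref{eq:norm}. Then $\theta_{B,C}(\beta,q)=1$, and we have to show that $\Theta_{\beta',q}[f]\le\Theta_{\beta',q}[G_{\beta,q}]$.

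For a function $h$ on $[0,\infty)$ with at most linear growth, put
\[
\mathcal D[h]=\int P^a\,h(w)\dd\mu-\int_{\R^n}\bar P_1^a\,h(|x|^\alpha)\dd x .
\]
By \eqref{eq:norm}, $\mathcal D$ vanishes on affine functions. The pressures $P$ and $\bar P_1$ have the same $Z$ and $M$, and $|\nabla P|^{\beta'}=\alpha^{\beta'}w^\tau$ with $\tau=\beta'/\beta\in(0,1)$. By \eqref{eq:ratio} for the exponent $\beta'$, it suffices to prove
\begin{equation}\label{eq:goal}
\mathcal D[w^\tau]\le0 .
\end{equation}
We write $W=1-\varepsilon w$ and $W_\sigma=\sigma-\varepsilon w$.

\medskip\noindent\emph{Step 1: the Euler--Lagrange equation.} Let $0<\ell<\max P$ if $q>1$, and $-\infty<\ell<\min P$ if $q<1$. Put $Q=(P-\ell)_+$ and $t=Q/P$. If $q>1$, then $0\le t\le1$. If $q<1$, then $t$ lies between two positive constants. The derivative of $Q^{1+a/\beta}$ with respect to $P^{1+a/\beta}$ is $t^{a/\beta}$. So, by \eqref{eq:inv}, $Q$ is the pressure of a competitor, whose Stam ratio is at least $1$.

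Let $\chi(P)=Q^{a+1}P^{-a}$. Both $\chi/P=t^{a+1}$ and $\chi'=(a+1)t^a-at^{a+1}$ are bounded. Hence $P+s\chi(P)$ is also the pressure of a competitor for small $|s|$, and its three integrals can be differentiated in $s$ under the integral sign. The derivative of \eqref{eq:ratio} vanishes at $s=0$. By \eqref{eq:norm} and \eqref{eq:flat}, this means that
\[
\int\Big[\varepsilon(\alpha-1)\big(aP^{a-1}\chi+\beta P^a\chi'\big)w+aP^{a-1}\chi-(n+a)P^a\chi\Big]\dd\mu=0 .
\]
Since $(\alpha-1)\beta=\alpha$, this simplifies to
\begin{equation}\label{eq:EL}
(n+a)\int Q^{a+1}\dd\mu=\alpha|a+1|\int Q^aw\dd\mu+a\int\frac{Q^{a+1}}P\,W\dd\mu .
\end{equation}

\medskip\noindent\emph{Step 2: a family of inequalities for the law of $w$.} Let $0<\sigma<1$ if $q>1$, and $\sigma>0$ if $q<1$. Define
\[
h_\sigma(w)=W_\sigma^{a+1}W^{-a}\ \text{ if }W_\sigma>0,\qquad h_\sigma(w)=0\ \text{ otherwise}.
\]
We claim that
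\begin{equation}\label{eq:hs}
\mathcal D[h_\sigma]\ge0 .
\end{equation}
If $q>1$, then $\bar M(\sigma)<M$, and we can choose $\ell$ so that $\int Q^{a+1}\dd\mu=\bar M(\sigma)$. If $q<1$, then $P$ equals its minimum on the set $B$ of positive measure. So $\int Q^a\dd\mu$ takes all positive values, and we choose $\ell$ so that it equals $\bar Z(\sigma)$. In both cases Proposition~\ref{prop:lin}(ii) applies to $Q$. Substituting \eqref{eq:EL} into it gives
\begin{equation}\label{eq:key}
\int P^a\big[(a+1)t^aW_\sigma-a\,t^{a+1}W\big]\dd\mu\ge\bar M(\sigma).
\end{equation}

The bracket is at most $h_\sigma(w)$. Indeed, if $W_\sigma>0$, then also $W>0$. The derivative of the bracket in $t$ is $a(a+1)t^{a-1}(W_\sigma-tW)$, with $a(a+1)>0$. So its maximum is reached at $t=W_\sigma/W$, and equals $h_\sigma(w)$. If $W_\sigma\le0$, then $q>1$, $W\ge W_\sigma$ and $t\le1$. The bracket is then at most $t^aW_\sigma(a+1-at)\le0$.

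Finally, $\bar M(\sigma)=\int\bar P_1^a\,h_\sigma(|x|^\alpha)\dd x$. So \eqref{eq:key} proves \eqref{eq:hs}.

\medskip\noindent\emph{Step 3: superposition.} Fix $s>0$. Where $W>0$, put $u=1/W$, so that
\[
h_\sigma(w)=W\,\big(1-(1-\sigma)u\big)_+^{a+1},\qquad \frac{W^2}{s+w}=\frac W{(s+\varepsilon)u-\varepsilon}.
\]
We check that $W_+^2/(s+w)$ is an integral of the functions $h_\sigma$ against a positive measure in $\sigma$. If $q>1$, then $u\ge1$, and
\[
\frac1{(s+1)u-1}=\frac{a+2}{s+1}\int_1^\infty(\rho-u)_+^{a+1}\Big(\rho-\frac1{s+1}\Big)^{-a-3}\dd\rho .
\]
This has the required form, with $\sigma=1-1/\rho$. Where $W\le0$, all the functions concerned vanish. If $q<1$, then $0<u\le1$ and $a\le-2$. For $a=-2$ the function is $h_s$ itself. For $a<-2$ we use
\[
\frac1{1+(s-1)u}=|a+2|\int_0^\infty\rho^{-a-3}\big(1+\rho+(s-1)u\big)^{a+1}\dd\rho ,
\]
with $\sigma=(s+\rho)/(1+\rho)>0$.

By \eqref{eq:hs} and Tonelli's theorem, $\mathcal D[W_+^2/(s+w)]\ge0$. Replacing $W_+^2$ by $W^2$ can only increase the integral over $\Sigma$, and does not change the Euclidean one. Moreover $W^2/(s+w)$ differs from $(1+\varepsilon s)^2/(s+w)$ by an affine function of $w$. Therefore
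\[
\mathcal D\Big[\frac1{s+w}\Big]\ge0\qquad\text{for all }s>0,\ s\ne1 .
\]
Now \eqref{eq:goal} follows from the formula
\[
w^\tau=\frac{\sin\pi\tau}\pi\int_0^\infty\Big(1-\frac s{s+w}\Big)s^{\tau-1}\dd s .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}(a)]
First let $q\neq1$, and put $F(s,t)=\log\Theta_{s,q}[G_{t,q}]$. By the Appendix, $F$ is smooth in a neighbourhood of the segment $\{(t,t):\beta'\le t\le\beta\}$. It vanishes on this segment, and it is nonnegative by the Euclidean inequality \eqref{eq:stam}. Hence $F(s,t)\le c\,(t-s)^2$ near the segment. Divide $[\beta',\beta]$ into $j$ equal parts, with $j$ large, and apply Proposition~\ref{prop:beta} to each part. This gives
\[
\theta_{B,C}(\beta',q)\le\exp\big(c\,(\beta-\beta')^2/j\big)\,\theta_{B,C}(\beta,q),
\]
and we let $j\to\infty$. The case $q=1$ follows from the continuity in Proposition~\ref{prop:loc}.
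\end{proof}

\section{Generalized Stam inequalities on minimal submanifolds}\label{sec:min}

Let now $\Sigma$ be a connected minimal $n$-dimensional submanifold of $\R^{n+m}$, and let $\mu$ be its volume. Brendle proved the sharp isoperimetric inequality on $\Sigma$ for $m\le2$ \cite{Br21}, and Han and Xu proved it for $m=3,4$ \cite{HX}. For $n=2$ it has been obtained in every codimension \cite{Surf}. In these cases the sharp Stam inequalities follow by rearrangement; see \cite{AB}.

For general $n$ and $m$, the case $(\beta,q)=(2,1)$ is Brendle's logarithmic Sobolev inequality \cite{Br22}, extended to noncompact submanifolds in \cite{BK24}. Constants independent of $m$ for $\beta\ge2$ are given in \cite{BK24,BKM}. Sharp Sobolev inequalities in every codimension are due to Case and Mengesha \cite{CM} and to Xu and Zhu \cite{XZ}. By taking products with Euclidean spaces, Xu and Zhu also derive sharp Gagliardo--Nirenberg inequalities indexed by an integer. The next result covers a full interval of indices, which extends beyond $q=1$ in every codimension.

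\begin{prop}\label{prop:minimal}
{\upshape[Stam inequalities on minimal submanifolds]} Let $\Sigma\subset\R^{n+m}$ be a connected minimal submanifold of dimension $n\ge2$. Let $(\beta,q)$ be admissible, with $\beta\ge2$. If $m>6$, assume that $q\le1+2/(m-6)$. Then $\theta(\beta,q)=1$. That is, every $f\in\mathcal P_{\beta,q}$ satisfies
\[
I_{\beta,q}[f]^{1/\beta}\,N_q[f]^{1/2}\ge I_{\beta,q}[G_{\beta,q}]^{1/\beta}\,N_q[G_{\beta,q}]^{1/2},
\]
and the constant cannot be improved.
\end{prop}

For $m\le6$ and $\beta\ge2$ we may let $a\to0$ in \eqref{eq:ratio}. This yields the sharp Saint-Venant inequality on $\Sigma$: for a nonzero Lipschitz function $P\ge0$ with compact support, the quotient
\[
\|\nabla P\|_\beta\;\mu(\{P>0\})^{\frac1n+\frac1\alpha}\Big/\int P\dd\mu
\]
is at least its value for $(1-|x|^\alpha)_+$ in $\R^n$.

Proposition~\ref{prop:main} reduces the proof to $\beta=2$ and $q>1$. For that case we use Brendle's form of the Alexandrov--Bakelman--Pucci method \cite{Br21,Br22}. We need an estimate that gains two codimensions over his. Such a gain was achieved in \cite{HX} for the isoperimetric inequality, and we give a direct proof of the version required here. We denote by $\omega_j$ the volume of the unit ball of $\R^j$.

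\subsection{The convexity of the contact sets saves two codimensions}

\begin{prop}\label{prop:convex}
Let $A\subset\R^m$ be convex, with $m\ge3$. Then the Lebesgue measure of $\{y\notin A:|y|^2<t\}$ is a convex function of $t\in\R$.
\end{prop}

\begin{proof}
We may assume that $A$ is closed and not empty. Let $y_0$ be its point nearest to the origin. Then $A$ lies in $H=\{y:\langle y-y_0,y_0\rangle\ge0\}$. If $y_0=0$, then $H=\R^m$. Otherwise the complement of $H$ contributes
\[
\omega_{m-1}\int_{-\infty}^{|y_0|}(t-s^2)_+^{(m-1)/2}\dd s,
\]
which is convex in $t$.

On $H\setminus A$ we use polar coordinates $y=y_0+\rho e$, where $|e|=1$ and $c=\langle y_0,e\rangle\ge0$. Up to an endpoint, the ray meets $H\setminus A$ in $\{\rho>\rho_e\}$, for some $\rho_e\in[0,\infty]$. Along the ray, $|y|^2=|y_0|^2+2c\rho+\rho^2$ is increasing. Let $\rho(t)$ be the inverse function, extended by $0$ for $t\le|y_0|^2$. The ray contributes $(\rho(t)^m-\rho_e^m)_+/m$. The derivative of this continuous function is $0$ until $\rho(t)$ exceeds $\rho_e$, and then equals $\rho^{m-1}/(2\rho+2c)$. It is thus nondecreasing. Integration over $e$ ends the proof.
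\end{proof}

\begin{prop}\label{prop:abp}
{\upshape[Contact estimate]} Let $m\ge6$ and $p\ge m/2-2$. Let $\Omega\subset\Sigma$ be a compact smooth domain with outer conormal $\nu$, and let $u$ be smooth on $\Omega$, with $\partial_\nu u=1$ on $\partial\Omega$. Then
\[
\int_\Omega(1-|\nabla u|^2)_+^{p}\Big(\frac{\Delta u}n\Big)_+^n\dd\mu\ge\int_{\R^n}(1-|x|^2)_+^{p}\dd x .
\]
\end{prop}

\begin{proof}
For an interior point $x$, let $A_x$ be the set of normal vectors $y$ at $x$ such that $x$ minimizes $u-\langle\,\cdot\,,\nabla u(x)+y\rangle$ on $\Omega$. It is defined by linear inequalities in $y$, so it is closed and convex. Put $\Psi(x,y)=\nabla u(x)+y$.

Let $\xi\in\R^{n+m}$ with $|\xi|<1$. The outer derivative of $u-\langle\cdot,\xi\rangle$ is positive on $\partial\Omega$, so this function attains its minimum in the interior. Hence $\xi=\Psi(x,y)$ for some $x$ and some $y\in A_x$. Every such $x$ is a subgradient at $\xi$ of the convex function $\xi\mapsto\max_\Omega(\langle\cdot,\xi\rangle-u)$. So the pair $(x,y)$ is unique for almost every $\xi$.

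By \cite[Lemma 5]{Br21}, the Jacobian of $\Psi$ on the normal bundle is
\[
g_x(y)=\det\big(\nabla^2u(x)-\langle\mathrm{II}(x),y\rangle\big),
\]
where $\mathrm{II}$ is the second fundamental form. For $y\in A_x$ the matrix is nonnegative, and its trace is $\Delta u(x)$ because $\Sigma$ is minimal. So $0\le g_x\le J(x):=(\Delta u(x)/n)_+^n$ on $A_x$. Since $\det^{1/n}$ is concave on nonnegative matrices, the sets $A_{x,\tau}=\{y\in A_x:g_x(y)>\tau\}$ are convex for $\tau>0$.

For $0<s<1$, the area formula gives the equality
\[
\omega_{n+m}s^{(n+m)/2}=\int_\Omega\int_0^{J(x)}\big|\{y\in A_{x,\tau}:|y|^2<s-|\nabla u(x)|^2\}\big|\dd\tau\dd\mu(x).
\]
The left side equals $\omega_m\int_{\R^n}(s-|x|^2)_+^{m/2}\dd x$. Passing to complements, we get
\begin{multline*}
\omega_m\Big[\int_\Omega(s-|\nabla u|^2)_+^{m/2}J\dd\mu-\int_{\R^n}(s-|x|^2)_+^{m/2}\dd x\Big]\\
=\int_\Omega\int_0^{J(x)}\big|\{y\notin A_{x,\tau}:|y|^2<s-|\nabla u(x)|^2\}\big|\dd\tau\dd\mu(x).
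\end{multline*}
The right side is convex in $s$ by Proposition~\ref{prop:convex}, and the left side is of class $C^2$. Differentiating twice, we find
\[
\int_\Omega(s-|\nabla u|^2)_+^{m/2-2}J\dd\mu\ge\int_{\R^n}(s-|x|^2)_+^{m/2-2}\dd x,\qquad 0<s<1 .
\]
If $p=m/2-2$, let $s\to1$. If $p>m/2-2$, multiply by $(1-s)^{p-m/2+1}$ and integrate over $(0,1)$.
\end{proof}

\subsection{A Neumann problem weighted by the escort density gives the sharp constant}

\begin{proof}[Proof of Proposition~\ref{prop:minimal}]
Transplanting compactly supported Euclidean densities into shrinking normal coordinate balls shows that $\theta(\beta,q)\le1$.

For the converse we may assume $m\ge6$, after enlarging the ambient space. If $q>1$, let $r=q$. If $q\le1$, let $r>1$ be close to $1$. In both cases $a=1/(r-1)$ is positive and satisfies $a+1\ge m/2-2$. Proposition~\ref{prop:main} gives
\[
\theta(\beta,q)\ge\theta(\beta,r)\ge\theta(2,r),
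\]
so it is enough to show that $\theta(2,r)\ge1$.

Let $f\in\mathcal P_{2,r}$ have the pressure $P$, so that $w=|\nabla P|^2/4$. By mollification we may assume that $v=P^{1+a/2}$ is smooth. A minimal submanifold is not compact, and $\Sigma$ is connected, so $E>0$. Multiplying $P$ by a constant and dilating $\Sigma$ does not change the Stam ratio. In this way we make $(Z,M,E)$ proportional to $(\bar Z(1),\bar M(1),\bar E(1))$. By \eqref{eq:flat} and \eqref{eq:ratio},
\begin{equation}\label{eq:bal}
(a+1)(Z+E)=(n+a+1)M,\qquad \Theta_{2,r}[f]=M/\bar M(1).
\end{equation}

Choose a compact connected smooth domain $\Omega$ whose interior contains the support of $v$. Let $P_j=(v+1/j)^{1/(1+a/2)}$ on $\Omega$, and $w_j=|\nabla P_j|^2/4$. The three integrals of $P_j$ over $\Omega$ tend to those of $P$, and $\int_{\partial\Omega}P_j^{a+1}\to0$. There is a unique constant $c_j$ for which the Neumann problem
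\[
\operatorname{div}(P_j^{a+1}\nabla u)=(n+a+1+c_j)P_j^{a+1}-(a+1)P_j^a(1+w_j),\qquad \partial_\nu u=1,
\]
satisfies the compatibility condition, and the problem then has a smooth solution $u$. By \eqref{eq:bal}, $c_j\to0$.

Put $U=1-|\nabla u|^2$. Since $-\langle\nabla P_j,\nabla u\rangle\le w_j+|\nabla u|^2$, the equation gives
\[
\Delta u\le n+c_j+(a+1)\Big(1-\frac U{P_j}\Big).
\]
We use the elementary bounds $(t/n)_+^n\le\exp(t-n)$ and, for $t>0$, $\exp(1-t)\le1/t$. They yield
\[
U_+^{a+1}\Big(\frac{\Delta u}n\Big)_+^n\le\exp(c_j)\,P_j^{a+1}.
\]
Proposition~\ref{prop:abp} with $p=a+1$ now gives $\bar M(1)\le\exp(c_j)\int_\Omega P_j^{a+1}\dd\mu$. Letting $j\to\infty$, we obtain $\bar M(1)\le M$. By \eqref{eq:bal}, this is $\Theta_{2,r}[f]\ge1$.
\end{proof}

\section{Conclusion}

Once each generalized Stam inequality is normalized by its $q$-Gaussian, the best constants of a weighted manifold can be compared directly. On the admissible range they are nondecreasing in $\beta$, and they are nonincreasing in $q$ from $n/(n+1)$ onwards. A sharp inequality proved for one convenient pair thus gives a two-parameter family of sharp inequalities. On minimal submanifolds, a computation at $\beta=2$ gave the Euclidean constant for all $\beta\ge2$, for every admissible $q$ up to codimension six, and for $q\le1+2/(m-6)$ in higher codimension $m$.

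Some questions are not settled here. Proposition~\ref{prop:main}(b) does not compare $q$ and $r$ when $q<n/(n+1)$ and $q<r<1/(2-q)$. For $\beta>n$, the Euclidean inequality of \cite{B13} also covers the indices $n/(n+\alpha)<q\le1-1/\beta$, which \eqref{eq:adm} excludes. On minimal submanifolds we have not treated $\beta<2$, the indices $q>1+2/(m-6)$ for $m>6$, or the cases of equality.

\section{Appendix -- Integrals of the generalized $q$-Gaussians}

For $p\ge0$, polar coordinates give
\begin{equation}\label{eq:beta}
\int_{\R^n}|x|^p(1-\varepsilon|x|^\alpha)_+^c\dd x=\frac{n\omega_n}\alpha\times
\begin{cases}
\mathrm B\big(\frac{n+p}\alpha,\,c+1\big)&\text{if }\varepsilon=1,\ c>0,\\[1mm]
\mathrm B\big(\frac{n+p}\alpha,\,-c-\frac{n+p}\alpha\big)&\text{if }\varepsilon=-1,\ c<-\frac{n+p}\alpha,
\end{cases}
\end{equation}
where $\mathrm B$ is the Beta function. Since $K<0$ for $q<1$, the integrals $\bar Z$, $\bar M$ and $\bar E$ are finite for every admissible pair with $q\ne1$. The first identity in \eqref{eq:flat} follows by scaling. The two others follow from $\bar M'=(a+1)\bar Z$ and $\bar M=\sigma\bar Z-\varepsilon\bar E$.

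The ratio $\Theta_{s,q}[G_{t,q}]$ is a product of powers of integrals \eqref{eq:beta} and of elementary factors, with parameters that depend smoothly on $(s,t)$. The convergence conditions are open, and they hold for $s=t$ when $(t,q)$ is admissible. This gives the smoothness used in the proof of Proposition~\ref{prop:main}(a).

Finally, the profile $(1-(q-1)|x|^\alpha)_+^{1/(q-1)}$ is continuous and nonincreasing in $q$. By dominated convergence, its integral $z_q$ and the moment $m_q=\int|x|^\alpha G_{\beta,q}\dd x$ are continuous in $q$. Direct substitution gives
\[
H_q[G_{\beta,q}]=\log z_q+\frac{\log(1-(q-1)m_q)}{1-q},\qquad
\phi_{\beta,q}[G_{\beta,q}]=\alpha^\beta z_q^{\beta(1-q)}m_q ,
\]
with $H_1[G_{\beta,1}]=\log z_1+m_1$. So the normalization of the Stam ratio is continuous in $q$, including at $q=1$.

\end{document}
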